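# THE MINIMAX COST OF DISCOVERING RELEVANT CONTEXTS WHEN MATCHING CASES TO CONGESTED EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clinic that routes cases to experts must learn how accurate each expert is and which feature of a case governs that accuracy, while respecting workloads. For $N$ patients, $F$ experts, $D$ context types and Lipschitz accuracies, Atan, Tekin, van der Schaar and Hsu proved a regret bound of order $DFN^{0.781}\log N$. General contextual bandit methods lower the exponent of $N$ to $2/3$, but pay a polynomial factor in $\min\{F,D\}$ when the relevant types are hidden. We give a polynomial-time algorithm that improves on these methods, together with a lower bound. Up to logarithms, they determine the minimax regret jointly in $N$, $F$ and $D$, in the worst case over congestion. The bounds match for every Hölder exponent $\alpha\in(0,1]$ when $D\ge F$, and for every $D$ when $\alpha\ge1/4$. The rate has infinitely many regimes, one for each even moment. For Lipschitz accuracies and $D\ge F$, it reaches the known-relevance rate $F^{1/3}N^{2/3}$ at $N=F^{10}$, and the exponent $10$ cannot be lowered.

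## 1. INTRODUCTION

Clinicians and decision support systems differ in the cases they handle well. One reader's accuracy may vary with tissue density and another's with age. A health record offers many such features, and a routing system is not told which one matters for whom. Nor can it freely send a long run of similar cases to one expert to find out, because that expert becomes congested.

Atan et al. [1] modeled this task as a contextual bandit with congestion costs. Their main theorem bounds the regret of their algorithm, DEX, by

$$O\big(DFN^{\phi(\alpha)}\log N\big),\qquad \phi(\alpha)=\frac{2+\alpha+\sqrt{9\alpha^2+8\alpha}}{2+3\alpha+\sqrt{9\alpha^2+8\alpha}}.$$

Write $\kappa=\alpha/(2\alpha+1)$. If the relevant types were known, the optimal regret would be of order $N(F/N)^\kappa$. We ask how much more must be paid when they are not.

An irrelevant type can be refuted with fewer cases than it takes to learn an accuracy function. However, an expert who is excellent on a rare group of patients can resemble one whose accuracy fluctuates slightly on all patients. The two can agree in several moments, and the first moment in which they must differ sets the regret.

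In summary, this paper (*i*) gives an algorithm that refutes irrelevant types by moment tests on held-out outcomes, (*ii*) bounds its regret for arbitrary patient sequences and for congestion caused by its own assignments, (*iii*) proves a lower bound within the congestion model of [1], and (*iv*) finds the number of patients at which discovering relevance stops costing a polynomial factor.

## 2. RELATED WORK

Contextual bandits with known similarity structure are treated in [2]. The closest works to ours let each action have its own hidden relevant type. For Lipschitz rewards, RELEAF [3] has regret $\tilde O(N^{2(\sqrt2-1)})$ and CMAB-RL [4] has regret $\tilde O(N^{3/4})$. Variable selection and index models [5, 6, 7] give low-dimensional rates under i.i.d. contexts. Lower bounds polynomial in the number of actions appear in [8] for a different sparse model.

General methods improve on [3, 4]. EXP4 [9] can be run over the greedy policies of a net of accuracy functions, and optimism [10] can be applied to one histogram per expert and type. The better of the two gives

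$$\tilde O\big(N(F\min\{F,D\}/N)^{\kappa}\big).\tag{1}$$

Regression reductions [11] give the same power of $N$. Bound (1) is the best we know how to extract from earlier work, and it is our point of comparison.

Several of our tools are borrowed. Estimation of even powers, moment-matching lower bounds and the exponent $\alpha/(2\alpha+1-1/k)$ come from the study of $L_k$ norms by Lepski, Nemirovski and Spokoiny [12]; see [13] for related tolerant tests. Foster, Krishnamurthy and Luo [14] used tests that are cheaper than estimation for model selection in linear bandits. Layered elimination is due to Auer [15]. Predictors that may both abstain and err are studied in [16], and abstaining predictors are applied to bandits in [17]. We also use Littlestone's halving argument [18], a holdout set protected by limiting what it reveals [19], and the standard median trick. The new parts are the multiscale relevance test for arbitrary designs, the hard instances built from congestion, and the resulting rate.

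## 3. PROBLEM FORMULATION

There are $F\ge2$ experts and $N$ patients. When patient $n$ arrives, the learner sees a context $x(n)$, whose coordinates (types) lie in $[0,1]$, and congestion costs $c_f(n)\in[0,1]$. It selects an expert $a(n)$. Before the next arrival it observes $y(n)\in\{0,1\}$, which indicates a correct diagnosis.

**Definition 1. *Relevance and similarity.*** *Each expert $f$ has a known list $\mathcal D_f$ of at most $D$ types, an unknown type $d_f\in\mathcal D_f$, and an unknown function $\pi_f:[0,1]\to[0,1]$ with $|\pi_f(x)-\pi_f(x')|\le L|x-x'|^\alpha$, where $0<\alpha\le1$. Given the past, assigning patient $n$ to $f$ yields $y(n)=1$ with probability $\mu_f(n)=\pi_f(x^{d_f}(n))$.*

This covers two situations. Under *hidden relevance*, every list consists of all $D$ types. Under *displayed contexts*, which is how [1] defines its benchmark, the learner shows one type $d$ to expert $f$, whose accuracy is then $\pi_f^d(x^d)$. Each pair $(f,d)$ then counts as an expert with a one-element list and cost $c_f$.

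**Definition 2. *Outcome-blind arrivals.*** *The context and costs of patient $n$ are arbitrary functions of $a(1),\dots,a(n-1)$ and of an independent random seed.*

We assume this throughout. It includes every fixed patient sequence combined with the workload recursion of [1],

$$c_f(n+1)=\min\big\{1,\ (c_f(n)+U_n\,\mathrm I(a(n)=f)-p_f\delta_n)^+\big\},\tag{2}$$

where $U_n$ is the work in case $n$, $p_f$ is a service rate and $\delta_n$ is the time to the next arrival.

As in [1], a weight $\lambda\ge0$ prices congestion, and the benchmark faces the same costs as the learner:

$$\mathrm{Reg}(N)=\mathrm E\sum_{n=1}^N\Big[\max_f\big(\mu_f(n)-\lambda c_f(n)\big)-\big(\mu_{a(n)}(n)-\lambda c_{a(n)}(n)\big)\Big].$$

The notation $\tilde O$ hides constants depending on $\alpha$ and $L$, and a fixed power of $\log(NFD)$. It hides no dependence on $\lambda$.

## 4. HOLDOUT EXPERT SELECTION (HEX)

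HEX keeps one forecaster for each expert and each level of precision. A forecaster may abstain, and HEX then tries that expert at once. A wrong forecast is found only by random exploration, so it is about $F$ times as expensive. The forecasters are therefore built to err $F$ times less often than they may abstain.

**Target rate.** For integers $j\ge1$ let

$$G_j=\min\big\{D,\ F^{1/(1+2\alpha(j-1))}\big\},\qquad
\rho_j=\min\left\{\Big(\frac{FG_j}{N}\Big)^{\kappa},\ \Big(\frac{F^{1+1/j}G_j^{1-1/j}}{N}\Big)^{\frac{\alpha}{2\alpha+1-1/(2j)}}\right\}.$$

Let $\rho_0=(FG_1/N)^\alpha$, and note that $\rho_j\to\rho_\infty:=(F/N)^\kappa$. Define

$$\rho=\min\Big\{1,\ \sup_{j\ge0}\rho_j\Big\},\qquad
\bar\rho=\max\Big\{\rho,\ \min\big\{1,(FD/N)^\kappa,(F^2/N)^\alpha\big\}\Big\}.$$

**Levels and intervals.** If $\bar\rho>1/2$, HEX always selects a least congested expert. Otherwise let $\epsilon=\lceil\bar\rho\rceil_2$, where $\lceil x\rceil_2$ is the least number $2^i\ge x$ with $i\in\mathbb Z$. Put $\ell=\lceil C_0\log(2NFD)\rceil$ for a large absolute constant $C_0$, and $r_0=72\ell^3$. The levels are $\Delta=1/2,1/4,\dots,\epsilon$. At level $\Delta$ set

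$$m=\lceil\Delta^{-1/\alpha}\rceil_2,\quad T=\Big\lceil\frac{2r_0N\epsilon^2}{F\Delta^2}\Big\rceil_2,\quad W=\frac TF,\quad r_1=\Big\lceil\frac{T}{mG_1}\Big\rceil_2,\quad\gamma=\ell\Delta.$$

*Coarse intervals* are the dyadic intervals of length $1/m$. A *scale* is a number $r\in\{1,2,4,\dots,\Delta^{-2}\}$, and *$r$-intervals* are the dyadic intervals of length $r/T$. By Lemma 1 they refine the coarse intervals.

**Training.** Forecaster $(f,\Delta)$ works in epochs. During an epoch it has a fixed set $V$ of surviving types, initially $\mathcal D_f$. Each sample it receives is either a training sample or a holdout sample.

A type $u\in V$ is *trained* at $x$ if at least $\Delta^{-2}$ training samples have their $u$-coordinate in the coarse interval of $x^u$. Its estimate $\hat\pi_u(x)$ is the mean outcome of the first $\Delta^{-2}$ of them, rounded to a multiple of $\Delta$. The *record* $\mathcal H_u$ consists of the holdout samples at which $u$ was trained on arrival.

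**Classes and conflicts.** Fix $u\in V$ and $v\in\mathcal D_f$, and consider two samples of $\mathcal H_u$ whose $v$-coordinates share a coarse interval. They belong to the same *$v$-class* if their estimates $\hat\pi_u$ are equal. They *conflict* if these estimates differ by more than $11\gamma$. Each arriving sample is paired with an earlier unpaired conflicting sample, if there is one. We call $v$ *compatible* with $u$ while there are fewer than $\Delta^{-2}$ pairs. Unpaired samples never conflict with one another, so they lie in at most $12\ell m$ classes.

**Readiness.** A context $x$ is *dense* for $u$ if, at every scale $r$, the $r$-interval of $x^u$ already holds at least $2r$ samples of $\mathcal H_u$. Type $u$ is *ready* at $x$ if both of the following hold:

- $u$ is trained at $x$, and $x$ is dense for $u$.
- If $D\le F$, then for every compatible $v$, the $v$-class that $x$ would join already has at least $2r_1$ dense samples.

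A sample is called dense or ready according to its status on arrival.

**Forecasts.** If at least $|V|/8$ types are untrained at $x$, the forecaster abstains, and a sample received at $x$ is used for training. Otherwise such a sample is held out. In that case the forecaster abstains if at least $|V|/8$ types are trained but not ready. If it does not abstain, it outputs a median of the ready types' estimates.

**Testing.** After each holdout sample, the test of Lemma 3 is run on every record. A type is *rejected* once any run rejects it. Rejections have no effect until at least $|V|/8$ types have been rejected. Those types are then removed, all samples are discarded, and a new epoch begins. If $V$ becomes empty, the forecaster always abstains. Holdout outcomes thus influence nothing until their epoch ends.

A *mistake* is a forecast with error above $\Gamma\Delta$, where $\Gamma=\ell^{O(1)}$ is given by Lemma 3.

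> For each patient $n$, set $\mathcal A=\{f:\lambda c_f(n)\le1+\min_{f'}\lambda c_{f'}(n)\}$.
>
> For $\Delta=1/2,1/4,\dots,\epsilon$:
> 1. Query forecaster $(f,\Delta)$ at $x(n)$ for each $f\in\mathcal A$.
> 2. If some forecaster abstains, select its expert. Otherwise, with probability $\epsilon/\Delta$, select a uniformly random member of $\mathcal A$.
> 3. If an expert was selected, give $(x(n),y(n))$ to forecaster $(a(n),\Delta)$ only, and go to the next patient.
> 4. Otherwise keep in $\mathcal A$ the experts whose forecast minus $\lambda c_f(n)$ is within $2\Gamma\Delta$ of the largest.

**Fig. 1.** Pseudocode of HEX. It runs in time polynomial in $N,F,D$. It uses $\alpha$ and $N$, but not $L$.

**Theorem 1.** *For every $\lambda\ge0$ and all outcome-blind arrivals, the regret of HEX is $\tilde O(N\bar\rho)$. If $D\ge F$ or $\alpha\ge1/4$, then $\bar\rho=\rho$.*

This is never worse than (1), up to logarithms. If $D\ge F$ and $N=F^\beta$, it is better by a positive power of $N$ for every $\beta>2$, which is the whole range in which (1) is sublinear. Indeed, $\rho_0$ and $\rho_1$ then raise $F^2/N$ to exponents larger than $\kappa$, and $\rho_j\le(FG_2/N)^\kappa$ for $j\ge2$.

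**Corollary 1.** *With displayed contexts, HEX has regret $\tilde O((DF)^\kappa N^{1-\kappa})$ against the benchmark of [1].*

This is Theorem 1 for $DF$ experts with one-element lists. It lowers the powers of $D$, $F$ and $N$ in the bound of [1]. Standard methods also give this special case; the substance of Theorem 1 concerns hidden relevance.

**Theorem 2.** *Let $N\ge F\ge2$, $L\ge1$ and $\lambda\ge N^{1-\alpha}$. For every algorithm there is a hidden-relevance instance, with a fixed patient sequence and congestion given by (2), on which $\mathrm{Reg}(N)\ge c_\alpha N\rho$. Here $c_\alpha>0$ depends only on $\alpha$.*

For Lipschitz accuracies the condition on $\lambda$ is simply $\lambda\ge1$.

**Corollary 2.** *Let $\beta^*=5+4\alpha+1/\alpha$. If $N\ge F^{\beta^*}$, then for every $D$ the regret of HEX is $\tilde O(F^\kappa N^{1-\kappa})$, the rate for known relevant types. Conversely, fix $1<\beta<\beta^*$ and $\zeta>0$, and let $N=F^\beta$ and $D\ge F^\zeta$. In the setting of Theorem 2, every algorithm exceeds that rate by a factor $\Omega(F^c)$ for some $c>0$.*

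## 5. ILLUSTRATIVE RESULTS

We evaluate the rate for $\alpha=1$, $\lambda=1$, $D\ge F$ and $N=F^\beta$. Put $g_j=1/(2j-1)$. Then $\rho_j\ge F^{-s}$ exactly when

$$\beta\le1+3s+\min\{g_j,\ (3-g_j-s)/(2j)\}.$$

The lines $(3-g_j-s)/(2j)$ with indices $j$ and $j+1$ cross at $s=3-(4j+1)/(4j^2-1)$, at height $1/(4j^2-1)\le g_{j+1}$. These crossing points increase with $j$. Every $j$ therefore dominates in turn, and regime $j$ ends at $\beta=10-(12j+2)/(4j^2-1)$.

**Table 1.** Minimax regret, up to logarithms.

| Range of $\beta$ | Deciding moment | Theorems 1 and 2 | Bound (1) |
|---|---|---|---|
| $[2,\ 16/3]$ | 2 | $F^{4/5}N^{3/5}$ | $F^{2/3}N^{2/3}$ |
| $[16/3,\ 124/15]$ | 4 | $F^{20/33}N^{7/11}$ | $F^{2/3}N^{2/3}$ |
| $[124/15,\ 312/35]$ | 6 | $F^{44/85}N^{11/17}$ | $F^{2/3}N^{2/3}$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ |
| $[10,\infty)$ | none | $F^{1/3}N^{2/3}$ | $F^{2/3}N^{2/3}$ |

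## 6. CONCLUSIONS

We have determined the minimax regret of matching cases to congested experts with hidden relevant types, up to logarithms, whenever $D\ge F$ or $\alpha\ge1/4$. The threshold in Corollary 2 is sharp for all $\alpha$.

Two cases remain open. When $\alpha<1/4$ and $D<F$, the rates $\rho$ and $\bar\rho$ can differ. Also, Theorem 2 needs $\lambda\ge N^{1-\alpha}$, so a smaller regret may be possible when congestion carries less weight. We have not optimized the logarithmic factors, which are large.

## 7. APPENDICES

### 7.1. Preliminaries

HEX loses at most $2$ per patient, and $N\bar\rho\ge1$. The regret bound is therefore trivial if $\bar\rho>1/2$, or if $L>\ell$, since then $N\le e^L$. In Lemmas 1–4 we assume $\bar\rho\le1/2$ and $L\le\ell$. Then $\pi_f$ varies by at most $\gamma$ on a coarse interval. There are at most $\ell$ levels and at most $\ell$ scales.

**Lemma 1. *Sample sizes.*** *At each level $T\Delta^2\ge m$, and at least one of the following holds:*

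*(A) $D\le F$ and $T\Delta^2\ge Dm$, so that $r_1\ge\Delta^{-2}$;*

*(B) $W\ge\max\{r_0m,\Delta^{-2}\}$, so that $r_1\ge r_0$.*

*For a scale $r\in[r_1,\Delta^{-2})$, put $G=T/(mr)$, and let $k=k(r)$ be the least even $k\ge2$ with $2^kG^{1+\alpha k}\ge F$. Then $k\le\ell$ and*

$$mr\,G^{-\alpha k}\le2^kW,\qquad \sqrt m\,r^{1-k/2}\le W\Delta^k.\tag{3}$$

*Proof.* Since $\epsilon\ge\rho_j$ and $m\le2\epsilon^{-1/\alpha}$, for all $j\ge1$ we have

$$T\Delta^2\ge r_0\min\big\{G_jm,\ F^{1/j}G_j^{1-1/j}m^{1-1/(2j)}\big\}.\tag{4}$$

Letting $j\to\infty$ gives $T\Delta^2\ge m$.

Suppose (A) fails. Then (4) with $j=1$ gives $W\ge r_0\sqrt m\,\Delta^{-2}$. This proves (B) if $\alpha\ge1/2$, since then $m\le\Delta^{-2}$. For $\alpha<1/2$ we use $\epsilon\ge(F^2/N)^\alpha$. If $D>F$, this is the inequality $\epsilon\ge\rho_0$. If $D\le F$, it follows from the definition of $\bar\rho$, because the failure of (A) forces $\epsilon<(FD/N)^\kappa$. Hence $W\ge2r_0\epsilon^{2-1/\alpha}\Delta^{-2}\ge2r_0\Delta^{-1/\alpha}\ge r_0m$, and (B) holds.

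For the last claim, $1\le G\le G_1$, so $k\le\log_2F+2\le\ell$. The first inequality in (3) restates the condition on $k$. Write $k=2j$. Minimality of $k$, together with $G\le G_1$, gives $G\le G_j$. Thus $T\Delta^2=Gmr\Delta^2<G_jm$, and the second entry of (4) applies. It yields $(r\Delta^2)^j\ge F/(G\sqrt m)$. Since $W=Gmr/F$, this is the second inequality in (3). ∎

**Lemma 2. *Estimating an even power.*** *Let $k\ge2$ be even and $K=k(8\ell+1)$. Let $Y^1,\dots,Y^K$ be independent random vectors with $|\mathrm EY_g^i-\theta_g|\le e_g$ and $\mathrm{Cov}(Y^i)\preceq\mathrm{diag}(b_g)$. Fix weights $s_g\ge0$. Split the vectors into $8\ell+1$ sets of size $k$, compute $\sum_gs_g\prod_iY_g^i$ on each set, and let $Z$ be the median. Put*

$$M=\sum_gs_g\theta_g^k,\qquad E=\sum_gs_ge_g^k+\Big(\sum_gs_g^2b_g^k\Big)^{1/2}.$$

*Then $|Z-M|\le M/2+(36k)^kE$ with probability at least $1-e^{-\ell}$.*

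*Proof.* Let $Z_0$ be the statistic of one set, and let $a_g=|\theta_g|+e_g$. We have $|\prod_i\mathrm EY_g^i-\theta_g^k|\le a_g^k-\theta_g^k$. This is at most $\theta_g^k/8$ if $|\theta_g|\ge16ke_g$, and at most $(17ke_g)^k$ otherwise. So $|\mathrm EZ_0-M|\le M/8+(18k)^kE$.

Expand each $Y^i$ into its mean and its centered part. Terms with different sets $I$ of centered factors are uncorrelated. By the Schur product theorem, the entrywise product of the covariances indexed by $I$ is at most $\mathrm{diag}(b_g^{|I|})$ in the semidefinite order. Summing over $I\neq\emptyset$ gives

$$\mathrm{Var}\,Z_0\le\sum_gs_g^2\big[(a_g^2+b_g)^k-a_g^{2k}\big].$$

Let $x_g=\max\{e_g,\sqrt{b_g}\}$. If $|\theta_g|\ge16kx_g$, the bracket is at most $kb_g(a_g^2+b_g)^{k-1}\le\theta_g^{2k}/64$. Otherwise it is at most $(18kx_g)^{2k}$. The standard deviation is therefore at most $M/8+(18k)^kE$.

By Chebyshev's inequality, $Z_0$ satisfies the claimed bound with probability at least $3/4$. Hoeffding's inequality gives the claim for the median. ∎

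**Lemma 3. *The relevance test.*** *There are $\Gamma=\ell^{O(1)}$, with $\Gamma\ge6\ell$, and a polynomial-time randomized test with the following property. Fix the contexts and estimates of a record $\mathcal H_u$ of at most $N$ samples. Suppose its outcomes $y_t$ are independent with means $\pi_f(x_t^{d_f})$. Put $z_t=y_t-\hat\pi_u(x_t)$ and $\nu_t=\mathrm Ez_t$. Except with probability $O(DN\ell^4e^{-\ell})$:*

*(a) If $u=d_f$ and $|\nu_t|\le3\gamma$ for all $t$, the test accepts.*

*(b) If the test accepts, then $d_f$ is compatible with $u$. Moreover, on each $d_f$-class with at least $\Delta^{-2}$ samples, the average of $\nu$ is at most $5\gamma$ in absolute value.*

*(c) If the test accepts and (B) holds, only $\tilde O(W)$ ready samples have $|\nu_t|>\Gamma\Delta$.*

*Proof.* The test runs the following checks for every $v\in\mathcal D_f$, and accepts if all of them pass.

*Step 1: mean checks.* A set of at least $\Delta^{-2}$ samples passes its mean check if the average of $z$ on it is at most $4\gamma$ in absolute value. By Hoeffding's inequality, we may assume that every checked average is within $\gamma$ of its expectation.

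If $v$ is incompatible, check only two sets: the members of the pairs with the higher estimate, and those with the lower estimate.

If $v$ is compatible, check each $v$-class with at least $\Delta^{-2}$ samples. Next delete the paired samples, and then delete all classes with fewer than $r_0$ samples left. Call the remaining set $H$. It has at most $12\ell m$ classes, and

$$|\mathcal H_u\setminus H|\le2\Delta^{-2}+12\ell mr_0.\tag{5}$$

An *$r$-cell* is the set of samples of $H$ whose $u$-coordinate lies in one $r$-interval. Let $P_r$ be the operator on $\mathbb R^H$ that averages over $r$-cells. A sample of $H$ is *eligible* if, at every scale $r$, its $r$-cell has at least $r$ samples. Check every $\Delta^{-2}$-cell with at least $\Delta^{-2}$ samples.

*Step 2: moment checks.* These are run for compatible $v$ and each scale $q\in[r_1,\Delta^{-2})$. Such scales exist only if (A) fails, so we may use (B). Let $S$ be the union of the eligible parts of those classes whose number of eligible samples lies in $[q,2q)$. Then $|S|\le24\ell mq$.

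For each scale $r\in[q,\Delta^{-2})$ define disjoint *groups* $S_g$. If $r=q$, they are the eligible parts just described. If $r>q$, they are the $r$-cells that meet $S$. Every group, and every $2r$-cell that meets a group, has at least $r$ samples. Put

$$s_g=|S_g\cap S|,\qquad \theta_g=\operatorname{avg}_{S_g}(\nu-P_{2r}\nu).$$

Take $k=k(r)$ and $K=k(8\ell+1)\le9\ell^2$. Assign the samples independently and uniformly to $K$ folds. Write $A^i$ for the part of a set $A$ in fold $i$. For fixed $A$ with $|A|\ge r_0$ and fixed numbers $a_t$, the Chernoff and Hoeffding bounds give, for all $i$,

$$|A^i|\ge\frac{|A|}{2K},\qquad
|\operatorname{avg}_{A^i}a-\operatorname{avg}_Aa|\le2K\sqrt{\ell/|A|}\,\big(\operatorname{avg}_Aa^k\big)^{1/k},\tag{6}$$

except with probability $3Ke^{-\ell}$. For the second bound, apply Hoeffding's inequality to $\sum_{t\in A^i}(a_t-\operatorname{avg}_Aa)$.

We assume (6) for the groups with $a=\nu-P_{2r}\nu$. We also assume it, with $a=\nu$, for the $2r$-cells meeting the groups and for the classes of $H$. Now condition on the folds. (If a required fold part is empty, the check passes by convention.)

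Let $Y_g^i$ be the average over $t\in S_g^i$ of $z_t$ minus the mean of $z$ on the fold-$i$ part of the $2r$-cell of $t$. The vectors $Y^i$ are independent. Each is obtained by an orthogonal projection followed by averaging over disjoint sets. Hence $\mathrm{Cov}(Y^i)\preceq\mathrm{diag}(b_g)$ with $b_g=2K/|S_g|$. Let $Z$ be the statistic of Lemma 2.

Write $a\lesssim b$ for $a\le\ell^{Ck}b$ with an absolute constant $C$. Since $s_g\le|S_g|$, $|S_g|\ge r$ and $\sum_gs_g\le24\ell mr$, inequality (3) gives

$$\Big(\sum_gs_g^2b_g^k\Big)^{1/2}\lesssim\sqrt m\,r^{1-k/2}\le W\Delta^k.\tag{7}$$

A second statistic controls the differences between folds. Let $w_t=s_g/|S_g|$ on $S_g$ and $w_t=0$ elsewhere, and put $\omega=w+P_{2r}w$. Then $\omega_t\le2$ and $\sum_t\omega_t\le48\ell mr$. Give each class $B$ of $H$ the weight $s'_B=\sum_{t\in B}\omega_t\le2|B|$. Let $Z'$ be the statistic of Lemma 2 for these weights and the vectors $(\operatorname{avg}_{B^i}z)_B$. Its variance term satisfies

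$$\Big(\sum_Bs_B'^2(2K/|B|)^k\Big)^{1/2}\lesssim\sqrt m.\tag{8}$$

The moment check passes if

$$Z\le W(\Lambda\Delta)^k\quad\text{and}\quad Z'\le\Lambda^k(mr\Delta^k+\sqrt m),\tag{9}$$

where $\Lambda=\ell^{O(1)}$ is fixed in Step 3. We assume the conclusion of Lemma 2 wherever it is used below. For each $v$ there are at most $\ell^2$ pairs $(q,r)$, each involving $O(N)$ sets. A union bound gives the stated failure probability.

*Step 3: proof of (a).* The mean checks pass. The estimate $\hat\pi_u$ is constant on each $2r$-cell, so

$$|\mathrm EY_g^i|\le L(2r/T)^\alpha\le2\ell\Delta G^{-\alpha},\qquad G=T/(mr).$$

Apply Lemma 2 with center $0$ and this bound as $e_g$. By (3) and (7), $Z\lesssim W\Delta^k$. Applying it to $Z'$ with center $0$ and errors $3\gamma$ gives $Z'\lesssim mr\Delta^k+\sqrt m$. Choose $\Lambda$ so that these two bounds imply (9).

*Step 4: proof of (b).* From now on $v=d_f$ and the test accepts. Every checked set then has $|\operatorname{avg}\nu|\le5\gamma$. In a conflicting pair the true means differ by at most $\gamma$ and the estimates by more than $11\gamma$. If $v$ were incompatible, the two checked averages of $\nu$ would differ by more than $10\gamma$, which is impossible. This proves (b).

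*Step 5: the contrasts $\theta_g$ are small.* On each class, $\nu$ varies by at most $\gamma$. Apply Lemma 2 to $Z'$, with the class averages as centers and errors $\gamma$. By (8) and (9),

$$\sum_t\omega_t\nu_t^k\lesssim mr\Delta^k+\sqrt m.$$

Define $\sigma_g\ge0$ by $\sigma_g^k=\operatorname{avg}_{S_g}(\nu^k+P_{2r}(\nu^k))$. Since $P_{2r}$ is symmetric, $\sum_gs_g\sigma_g^k=\sum_t\omega_t\nu_t^k$.

We compare $\theta_g$ with $\mathrm EY_g^i$ using (6) and Jensen's inequality. Restricting the group to fold $i$ changes $\theta_g$ by at most $4K\sqrt{\ell/r}\,\sigma_g$. Restricting the cells changes it by at most a further $4K^2\sqrt{\ell/r}\,\sigma_g$, because a nonnegative average over $S_g^i$ is at most $2K$ times the average over $S_g$. So we may take $e_g=8K^2\sqrt{\ell/r}\,\sigma_g$. Using $m\le W$ and (3),

$$\sum_gs_ge_g^k\lesssim mr^{1-k/2}\Delta^k+\sqrt m\,r^{-k/2}\le2W\Delta^k.$$

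Lemma 2, (7) and (9) now give $\sum_gs_g\theta_g^k\le W(\Lambda'\Delta)^k$ for some $\Lambda'=\ell^{O(1)}$. Consequently

$$\sum_gs_g(|\theta_g|-\Lambda'\Delta)^+\le W\Lambda'\Delta.\tag{10}$$

*Step 6: proof of (c).* Set $\Gamma=2\ell\Lambda'+6\ell$, and call $t$ *bad* if $|\nu_t|>\Gamma\Delta$. Fix $q$ and its set $S$. Average the identity

$$\nu=(\nu-P_{2q}\nu)+\sum_{2q\le r<\Delta^{-2}}(P_r\nu-P_{2r}\nu)+P_{\Delta^{-2}}\nu$$

over the eligible part of each class in $S$, where the sum runs over scales. The first term becomes the contrast at scale $q$. Each middle term equals the scale-$r$ contrast on each $r$-cell. The last term is at most $5\gamma$ in absolute value, by the mean checks.

Averaging preserves sums over $S$. By (10), the averages $\bar\nu_t$ therefore satisfy

$$\sum_{t\in S}\big(|\bar\nu_t|-\ell\Lambda'\Delta-5\gamma\big)^+\le\ell W\Lambda'\Delta.$$

Since $|\nu_t-\bar\nu_t|\le\gamma$, the set $S$ has at most $W$ bad samples. Summing over $q$ gives at most $\ell W$. Classes with at least $\Delta^{-2}$ eligible samples have no bad samples, by (b).

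Next we count the dense ineligible samples. Each was either deleted, or lies in an $r$-interval with at least $2r$ samples of $\mathcal H_u$ and fewer than $r$ samples of $H$. Such an interval lost more samples than it kept. By (5) and (B), there are at most $(\ell+1)|\mathcal H_u\setminus H|=\tilde O(W)$ dense ineligible samples.

There remain the eligible ready samples in classes with fewer than $r_1$ eligible samples. If $D>F$, they number at most $12\ell mr_1=\tilde O(W)$. If $D\le F$, a class containing a ready sample has at least $2r_1$ dense samples, since $v$ has been compatible throughout. Its dense ineligible samples then outnumber its eligible ones, and the total is again $\tilde O(W)$. ∎

**Lemma 4. *Abstentions and mistakes.*** *With probability at least $1-(NF)^{-3}$, every forecaster abstains on $\tilde O(T)$, and makes mistakes on $\tilde O(W)$, of the samples it receives.*

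*Proof.* We first justify the use of Lemma 3. Fix a forecaster and an epoch, and generate that epoch's holdout outcomes by thresholding a separate sequence of independent uniform variables. Consider the modified process in which this epoch never ends. No assignment in it depends on those variables or on that epoch's folds. By Definition 2, no context, cost or estimate does either.

Conditionally on all other randomness, Lemma 3 thus applies to every prefix of every record in this epoch. The modified and real processes agree until the real epoch ends. A union bound over forecasters, epochs, types and prefixes gives (a)–(c) for every run of the test.

Training samples are chosen before their outcomes are seen. By Azuma's inequality and a union bound, every training mean is within $\gamma$ of the average of the corresponding true means. Hence the estimates of type $d_f$ have error at most $3\gamma$. For large $C_0$, all these events hold together with the stated probability. Then $d_f$ is never rejected, and there are $O(\ell)$ epochs. Fix one of them.

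*Abstentions.* Each training sample advances an unfinished interval for at least $|V|/8$ types. So there are at most $8m\Delta^{-2}\le8T$ training samples.

For a given $u$, density fails on at most $(T/r)\cdot2r=2T$ samples per scale. If $D\le F$, each $v$ blocks at most $2\Delta^{-2}+12\ell m\cdot2r_1$ dense samples. To see this, stop at the last sample that $v$ blocks, and count the paired and unpaired samples separately. By Lemma 1, the sum over $v$ is $\tilde O(T)$. Each holdout abstention involves at least $|V|/8$ trained but unready types, so there are $\tilde O(T)$ such abstentions.

*Mistakes.* When a forecast is made, more than $3|V|/4$ types are ready and fewer than $|V|/8$ are rejected. At a mistake, at least half of the ready types err by more than $\Gamma\Delta$. So at least $|V|/4$ unrejected ready types err.

Under (B), part (c) shows that a type errs while ready and unrejected at most $\tilde O(W)+1$ times. This gives $\tilde O(W)$ mistakes.

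Under (A), suppose an unrejected type is ready. By (b), the new sample joins an already checked $d_f$-class of size at least $2r_1\ge\Delta^{-2}$, and its error is at most $6\gamma\le\Gamma\Delta$. So there are no mistakes. ∎

The next two lemmas give the lower bound. In them $G$, $m$, $q$ and $\epsilon$ are free parameters, $c_0=10^{-5}$ and $\epsilon'=\epsilon G^{-\alpha}/2$.

**Lemma 5. *A hard patient sequence.*** *Let $G\le D$, $m$ and $q$ be positive integers with $FGmq\le N$, and let $0<\epsilon\le c_0\min\{m^{-\alpha},q^{-1/2}\}$. Let $\Pi_0,\Pi_1$ be distributions on $[-\epsilon,\epsilon]$. Suppose $\Pi_1$ has mass $G/(8F)$ at $\epsilon$ and no other mass above $\epsilon/2$. If $G\ge2$, suppose $\Pi_0$ is supported on $[-\epsilon',\epsilon']$.*

*Let $M_i$ be the law of $q$ coin flips with common success probability $1/2+\theta$, where $\theta\sim\Pi_i$. If $m\,\mathrm{KL}(M_0\|M_1)\le c_0$, then in the setting of Theorem 2 every algorithm has regret at least $cFGmq\epsilon$ on some instance, for an absolute $c>0$.*

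*Proof. The instance.* Patients arrive in $Gm$ blocks. Each block has $q$ batches of $h=\lfloor F/2\rfloor$ patients, and any patients after the last block are arbitrary. In (2) take zero initial costs and $U_n=p_f=1$, with $\delta_n=0$ within batches and $\delta_n=2$ between them. An expert's cost is then $1$ if it has already been used in the current batch, and $0$ otherwise.

Label the blocks $b=1,\dots,Gm$ bijectively by pairs $(d(b),i(b))\in[G]\times[m]$. In block $b$, type $d(b)$ has value $i(b)/(4m)$, and all other types have value $1/2+b/(2Gm)$.

Independently for each expert, draw $d_f$ uniformly from $[G]$. Then draw independent $\theta_{f,b}$, from $\Pi_1$ if $d(b)=d_f$ and from $\Pi_0$ otherwise. The accuracy of $f$ in block $b$ is $1/2+\theta_{f,b}$. These values satisfy the Hölder condition in type $d_f$ with constant $1$, because $2\epsilon\le(4m)^{-\alpha}$ and $2\epsilon'\le(2Gm)^{-\alpha}$. They extend to a valid $\pi_f$ by McShane's extension and clipping. Let $P$ be the law of the interaction under this prior.

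*Repeated use is costly.* Call a use of an expert with cost $1$ a *repeat*. Some expert is always idle, so a repeat has regret at least $\lambda-2\epsilon\ge\lambda/2$. Let $O_f$ be the event that $f$ has at least $X=\lceil c_0G/\epsilon^2\rceil$ repeats.

If $\operatorname{avg}_fP(O_f)\ge1/16$, the regret is at least $c_0FG\lambda/(32\epsilon^2)$. This suffices, since $\lambda\ge m^{1-\alpha}\ge m\epsilon\ge mq\epsilon^3$. Assume from now on that $\operatorname{avg}_fP(O_f)<1/16$.

*Little information is obtained.* Fix $f$, and stop the history when the $X$th repeat of $f$ is chosen, before its outcome. Let $Q_f$ be the law in which all $\theta_{f,b}$ are drawn independently from $\Pi_0$, with the other experts unchanged. Let $P_{f,b}=P(\cdot\mid\theta_{f,b}=\epsilon)$. Under this law $d_f=d(b)$.

Apply the chain rule to $\mathrm{KL}(Q_f\|P(\cdot\mid d_f=d))$ on stopped histories. Only outcomes of $f$ in the $m$ blocks with $d(b)=d$ contribute. The first $q$ outcomes in such a block contribute at most $\mathrm{KL}(M_0\|M_1)$: draw them in advance, and drop from each nonnegative term the indicator that it is observed. Every later outcome contributes at most $20\epsilon^2$, since both predictive means lie within $\epsilon$ of $1/2$. The number of later outcomes is at most the number of repeats.

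Let $X_d$ count the observed repeats of $f$ in these blocks, so that $\sum_dX_d\le c_0G/\epsilon^2$. Then

$$\mathrm{KL}(Q_f\|P(\cdot\mid d_f=d))\le c_0+20\epsilon^2\,\mathrm E_{Q_f}X_d.$$

Charging $20\epsilon^2$ to every outcome in block $b$ gives, in the same way,

$$\mathrm{KL}(Q_f\|P_{f,b})\le c_0+20\epsilon^2\big(q+\mathrm E_{Q_f}X_{d(b)}\big).$$

By convexity, both $\mathrm{KL}(Q_f\|P)$ and $\operatorname{avg}_b\mathrm{KL}(Q_f\|P_{f,b})$ are at most $41c_0$. Pinsker's inequality gives $\operatorname{avg}_b\mathrm{TV}(P,P_{f,b})\le1/16$.

*The best expert is often missed.* For a batch in block $b$, consider the event that $f$ is used in that batch or $O_f$ occurs. This event is determined by the stopped history. At most $F/2$ experts are used per batch, so its $P_{f,b}$-probability, averaged over experts and batches, is at most $1/2+1/16+1/16$.

Under $P_{f,b}$, some other expert $f'$ has $\theta_{f',b}=\epsilon$ with probability at most $1/8$. Hence, with average probability at least $1/4$, expert $f$ is the only one with value $\epsilon$ and stays idle throughout the batch. The batch then has regret at least $h\epsilon/2$.

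These events are disjoint for different $f$, and $P(\theta_{f,b}=\epsilon)=1/(8F)$. The regret under the prior is therefore at least $Gmqh\epsilon/64$, and $h\ge F/3$. ∎

**Lemma 6. *Matching moments.*** *Let $j\ge1$ and $G\ge2$ satisfy $G(8eG^{2\alpha})^{j-1}\le F$, and let $q\epsilon^2\le c_0$. There are $\Pi_0,\Pi_1$ with the supports and mass required in Lemma 5 such that*

$$\mathrm{KL}(M_0\|M_1)\le(G/F)^2(36q\epsilon^2)^{2j}.$$

*Proof.* Let $p=G/(4F)$ and $z_i=i\epsilon'^2/j$ for $0\le i<j$. Let $l_i$ be the Lagrange basis polynomials of these nodes, evaluated at $\epsilon^2$. Then

$$\sum_i|l_i|\le\frac{(2j\epsilon^2/\epsilon'^2)^{j-1}}{(j-1)!}\le\Big(\frac{2e\epsilon^2}{\epsilon'^2}\Big)^{j-1}=(8eG^{2\alpha})^{j-1}.$$

The signed measure $p(\delta_{\epsilon^2}-\sum_il_i\delta_{z_i})$ annihilates polynomials of degree below $j$. Its positive and negative parts have equal mass, at most $p\sum_i|l_i|\le1$. Complete both to probability measures by adding mass at $0$, and map $z$ to $\pm\sqrt z$ with a fair sign. This gives $\Pi_1$ and $\Pi_0$, respectively.

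Their odd moments vanish, and their moments of order below $2j$ agree. For $i\ge j$, their moments of order $2i$ differ by at most $p\epsilon^{2i}(1+(2e)^{j-1})\le p(3\epsilon)^{2i}$.

Encode the flips as $\xi\in\{\pm1\}^q$. Relative to the uniform law, $M_i$ has density $\int\prod_t(1+2\theta\xi_t)\,d\Pi_i(\theta)$. By symmetry and the AM–GM inequality, this is at least $(1-4\epsilon^2)^{q/2}\ge1/2$. Parseval's identity now gives

$$\mathrm{KL}(M_0\|M_1)\le\chi^2(M_0\|M_1)\le2\sum_{i\ge j}\binom q{2i}4^{2i}p^2(3\epsilon)^{4i}\le4p^2(36q\epsilon^2)^{2j}.\qquad∎$$

### 7.2. Proof of Theorems 1 and 2

*Proof of Theorem 1.* The initial set $\mathcal A$ contains an optimal expert, and all its members have regret at most $2$. An elimination at level $\Delta$ with no mistaken forecast keeps an optimal expert, and leaves only experts with regret at most $4\Gamma\Delta$.

For each patient, consider the first level $\Delta$ at which either an expert is selected, or all active forecasters answer and one is mistaken. The patient's regret is at most $8\Gamma\Delta$. We bound the expected number of such patients at a given level.

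- By Lemma 4, $\tilde O(FT)$ patients are assigned because of an abstention.
- At most $N\epsilon/\Delta$ patients are assigned by random exploration.
- Suppose nobody abstains and some forecast is mistaken. A mistaken forecaster then receives the sample with conditional probability at least $\epsilon/(\Delta F)$. By Lemma 4, this happens $\tilde O(FW)=\tilde O(T)$ times in expectation. So there are $\tilde O(\Delta FT/\epsilon)$ such patients.

Since $FT=\tilde O(N\epsilon^2/\Delta^2)$ and $\Delta\ge\epsilon$,

$$\mathrm{Reg}(N)\le\sum_\Delta\tilde O\big(\Delta FT+N\epsilon+\Delta^2FT/\epsilon\big)=\tilde O(N\epsilon)=\tilde O(N\bar\rho).$$

If $D\ge F$, then $(F^2/N)^\alpha=\rho_0$, so $\bar\rho=\rho$. If $D<F$ and $\alpha\ge1/4$, then $\alpha\ge2\alpha/(4\alpha+1)$. The extra term in $\bar\rho$ is then at most $\min\{1,\rho_1\}$, and again $\bar\rho=\rho$. ∎

*Proof of Theorem 2.* We apply Lemma 5 in three ways.

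*The rate $\rho_\infty$.* Take $G=1$, $m=\lfloor\rho_\infty^{-1/\alpha}\rfloor$, $q=\lfloor\rho_\infty^{-2}\rfloor$ and $\epsilon=c_0\rho_\infty$. Let $\Pi_0=\Pi_1$ put mass $1/(8F)$ at each of $\pm\epsilon$ and the rest at $0$. Since $N/4\le Fmq\le N$, the regret is $\Omega(N\rho_\infty)$.

*The rate $\rho_0$.* Take $q=1$, $G=\min\{F,D,\lfloor N/F\rfloor\}$, $m=\lfloor N/(FG)\rfloor$ and $\epsilon=c_0m^{-\alpha}$. Let $\Pi_0=\delta_0$. Let $\Pi_1$ put mass $G/(8F)$ at each of $\pm\epsilon$ and the rest at $0$. Then $M_0=M_1$, $FGm\ge N/2$ and $m^{-\alpha}\ge\min\{\rho_0,1/2\}$. The regret is $\Omega(N\min\{1,\rho_0\})$.

*The rate $\rho_j$ for $j\ge1$.* Put

$$\eta=\min\{1,\rho_j\},\qquad c_1=(8e)^{-1/(2\alpha)},\qquad G=\lfloor c_1G_j\rfloor,\qquad q_*=\frac{N\eta^{1/\alpha}}{FG_j}.$$

If $G<2$, then $\eta\le2\rho_\infty/c_1$. If $q_*<1$, then $\eta\le\rho_0$. Both cases are already covered.

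Otherwise take $m=\lfloor\eta^{-1/\alpha}\rfloor$, $q=\lfloor q_*\rfloor$ and $\epsilon=c_0\eta$. Then $c_1N/8\le FGmq\le N$. The inequality $\eta\le\rho_j$ gives

$$q\eta^2\le\min\big\{1,\ (F\eta^{1/(2\alpha)}/G_j)^{1/j}\big\}.$$

Also $G(8eG^{2\alpha})^{j-1}\le G_j^{1+2\alpha(j-1)}\le F$. Lemma 6 therefore supplies priors with $m\,\mathrm{KL}(M_0\|M_1)\le(36c_0^2)^{2j}\le c_0$. By Lemma 5, the regret is $\Omega(c_1N\eta)$.

The constants do not depend on $j$, so the theorem follows. ∎

*Proof of Corollary 2.* Let $M=(N/F)^{1/(2\alpha+1)}$. The ratio of the second entry of $\rho_j$ to $\rho_\infty$ is a positive power of $F^2G_j^{2j-2}/M$. For all $j$ we have $G_j^{2j-2}\le F^{1/\alpha}$.

The condition $N\ge F^{\beta^*}$ says that $M\ge F^{2+1/\alpha}$. It gives $\rho_j\le\rho_\infty$ for all $j\ge1$. It also gives $F\le M^{2\alpha}$, which is equivalent to $(F^2/N)^\alpha\le\rho_\infty$. Thus $\bar\rho=\rho_\infty$, and Theorem 1 applies.

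For the converse, take a fixed $j$ large enough in terms of $\alpha,\beta,\zeta$. Then $G_j=F^{1/(1+2\alpha(j-1))}$, and $F^2G_j^{2j-2}/M$ is a positive power of $F$. So are $G_j$ and $1/\rho_\infty$. Hence $\rho\ge F^c\rho_\infty$ for some $c>0$, and Theorem 2 applies. ∎
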